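\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Proj}{\mathcal{P}}

\title{A Short Convergence Proof for Proximity-Constrained\\ Online Multi-Agent Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stochastic saddle point method of Koppel, Sadler, and Ribeiro, by which networked agents minimize a sum of expected losses while keeping neighboring decisions close. Their main theorem states that $T$ iterations with step-size $1/\sqrt T$ accumulate objective error $O(\sqrt T)$ and constraint violation $O(T^{3/4})$. The known proof bounds a Lagrangian gap against every multiplier and then maximizes over the multiplier. We give a proof that uses neither step. It expands a single square, the distance from the primal-dual iterate to the optimal decision paired with the zero multiplier. This bounds both the objective error and the multipliers, and the violation is then read off the dual update. No Slater point or optimal multiplier is needed. Examples with two agents show that the exponent $3/4$ cannot be lowered and explain the role of the hypotheses.
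\end{abstract}

\section{Introduction}\label{sec:intro}

We study networks of agents that learn from separate data streams. Each agent has its own loss and its own decision variable, and the network seeks to minimize the sum of the expected losses. Since the streams may have different distributions, neighbors are asked only to stay within a tolerance of each other. Koppel, Sadler, and Ribeiro \cite{KSR} formulated this problem and solved it with a stochastic version of the Arrow--Hurwicz method \cite{AHU}. Their main result \cite[Theorem 1]{KSR} bounds the accumulated objective error by $O(\sqrt T)$ and the accumulated constraint violation by $O(T^{3/4})$.

These rates go back to Mahdavi, Jin, and Yang \cite{MJY}, who obtained them for online learning with long-term constraints by adding a quadratic dual regularizer to the Lagrangian. Later work treats adaptive step-sizes \cite{JHA}, asynchronous networks \cite{BKR}, and compressed messages \cite{SCDB}. A second line of work bounds the violation by the size of the multipliers \cite{NO}, often viewed as virtual queues \cite{Neely,YNW}, and derives both guarantees from one inequality for the regret plus a potential of the queue \cite{SV,YLL}. These papers reach smaller violation by changing the updates, and some of them assume Slater's condition, so they do not imply the theorem of \cite{KSR}.

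The simplest earlier proof that we know for the regularized method is that of \cite{MJY}, which is also the route taken in \cite{KSR}. It uses convexity in the decision and concavity in the multiplier to bound a Lagrangian gap against an arbitrary primal-dual pair. It then sums over time, discards the final distance term, expands the Lagrangians, and maximizes a quadratic in the free multiplier to make the violation appear. In the stochastic setting the last step needs extra care, because the maximizer depends on the sample path.

In this paper we observe that the discarded term already controls the violation. Once it is kept, the free multiplier can be fixed at zero from the start, and the Lagrangian gap, the concavity argument, and the maximization all disappear. What is left is the textbook analysis of projected stochastic gradient descent, followed by one summation of the dual update.

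The ingredients are borrowed. Distance potentials for saddle point dynamics are classical \cite{AHU,PR}, and a weighted form of ours appears in \cite[Appendix A]{LCWL}. Using the regularizer to absorb the growth of the primal gradient is the idea of \cite{MJY}, and our Lemma \ref{lem} corresponds to the zero-multiplier case of their inequality. The final summation is the virtual queue argument, whose closest forms are \cite[Corollary 2]{YNW} and \cite{YLL}. Our contribution is to show that these steps alone prove the theorem for the unmodified algorithm.

Section \ref{sec:prob} states the problem and Section \ref{sec:alg} recalls the algorithm. The theorem is proved in Section \ref{sec:conv} from one lemma, which is verified in Appendix A. Section \ref{sec:ex} contains examples, on which the proof does not depend, and Section \ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:prob}

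Let agents $1,\dots,N$ be joined by a set $\mathcal E$ of $M$ edges. Agent $i$ selects $x_i$ from a compact convex set $\X\subset\mathbb R^p$. Its loss $f_i(x_i,\theta_i)$ is convex in $x_i$ and integrable in the random variable $\theta_i$. Stacking the variables, write $f(x,\theta)=\sum_i f_i(x_i,\theta_i)$ and $F(x)=\E f(x,\theta)$. Each edge carries a convex proximity function $h_{ij}$ and a tolerance $\gamma_{ij}$, a typical choice being $h_{ij}=\frac12\|x_i-x_j\|^2$. Let $g(x)\in\mathbb R^M$ have entries $g_{ij}(x)=h_{ij}(x_i,x_j)-\gamma_{ij}$. The agents seek
\begin{equation}\label{eq:problem}
x^*\in\operatorname*{argmin}_{x\in\X^N}F(x)\quad\text{s.t.}\quad g(x)\le 0 .
\end{equation}
Vector inequalities are entrywise and norms are Euclidean. As in \cite{KSR}, we take for granted that $x^*$ exists, but the constraints need not be strictly feasible. At time $t$ the agents observe a sample $\theta_t$ of $\theta$ that is independent of the past.

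\section{Algorithm Development}\label{sec:alg}

For a step-size $\epsilon$ and a parameter $\delta$, the method descends in $x$ and ascends in $\lambda\in\mathbb R^M_+$ on the regularized Lagrangian $f(x,\theta_t)+\lambda^\top g(x)-\frac{\delta\epsilon}{2}\|\lambda\|^2$. Let $J(x)$ be the matrix whose rows are the gradients of the $g_{ij}$, and abbreviate $u_t=\nabla_x f(x_t,\theta_t)$, $g_t=g(x_t)$, and $J_t=J(x_t)$. Subgradients may replace gradients throughout. Starting from $x_1\in\X^N$ and $\lambda_1=0$, the updates are
\begin{align}
x_{t+1}&=\Proj_{\X^N}\big[x_t-\epsilon(u_t+J_t^\top\lambda_t)\big],\label{eq:primal}\\
\lambda_{t+1}&=\big[\lambda_t+\epsilon(g_t-\delta\epsilon\lambda_t)\big]_+ ,\label{eq:dual}
\end{align}
where $\Proj_{\X^N}$ and $[\,\cdot\,]_+$ are the projections onto $\X^N$ and $\mathbb R^M_+$. Since $g_{ij}$ involves only $x_i$ and $x_j$, only neighbors need to communicate.

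\begin{remark}
This is the iteration (8)--(9) of \cite{KSR}, to which the theorem there refers, with the Lagrangian normalized as in its proof \cite[eq.~(24)]{KSR}. It damps the multiplier by $1-\delta\epsilon^2$; the factor printed in \cite[eq.~(11)]{KSR} lacks one power of $\epsilon$. The set $\mathcal E$ may list each link once or in both directions.
\end{remark}

\section{Convergence Analysis}\label{sec:conv}

We now bound the objective error and the constraint violation of \eqref{eq:primal}--\eqref{eq:dual}. By compactness, $\X^N$ has a finite diameter $D$, and $\|g(x)\|\le G$ on $\X^N$ for some $G$. We need two bounds on gradients.

\begin{assumption}[Second moment]\label{as:f}
For all $x\in\X^N$, $\E\|\nabla_x f(x,\theta)\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Lipschitz constraints]\label{as:h}
For all $x\in\X^N$ and $\lambda\ge0$, $\|J(x)^\top\lambda\|\le L_h\|\lambda\|$.
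\end{assumption}

The regularization parameter is a constant that satisfies
\begin{equation}\label{eq:delta}
L_h^2+\delta^2\epsilon^2\le\delta .
\end{equation}
For instance, with $\epsilon=1/\sqrt T$ one may take $\delta=2L_h^2$ for every $T\ge4L_h^2$.

\begin{remark}\label{rem:hyp}
These conditions ask no more than \cite{KSR} does. Assumption \ref{as:f} is the form in which the Lipschitz hypothesis on the losses is used in \cite[eq.~(19)]{KSR}, with $\sigma^2=NL_f^2$. Assumption \ref{as:h} is the gradient form of the hypothesis that the stacked constraint is $L_h$-Lipschitz, because $J^\top\lambda$ is the gradient of the $L_h\|\lambda\|$-Lipschitz function $\lambda^\top g$.\footnote{If $\X$ has empty interior, take gradients within the affine hull of $\X^N$. This does not change the iterates.} The proof in \cite{KSR} selects $\delta$ so that $(N+M)\max(L_f,L_h)^2+\delta^2\epsilon^2\le\delta$, which implies \eqref{eq:delta}. It also passes to expectations at its eq.~(25), and we display these in the statement. Connectivity of the network is not needed.
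\end{remark}

The analysis follows the squared distance from the iterate to the point $(x^*,0)$,
\[
V_t:=\|x_t-x^*\|^2+\|\lambda_t\|^2 .
\]

\begin{lemma}\label{lem}
If Assumption \ref{as:h} and \eqref{eq:delta} hold, then on every sample path
\begin{equation}\label{eq:step}
V_{t+1}\le V_t-2\epsilon\,u_t^\top(x_t-x^*)+2\epsilon^2\big(\|u_t\|^2+G^2\big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

Lemma \ref{lem} has the form of the one-step inequality for gradient descent without constraints. The multipliers appear only inside $V_t$, so summing it bounds them together with the objective error. This gives \cite[Theorem 1]{KSR} with explicit constants.

\begin{thm}\label{thm}
Run \eqref{eq:primal}--\eqref{eq:dual} for $T$ iterations with $\epsilon=1/\sqrt T$, under Assumptions \ref{as:f}--\ref{as:h} and \eqref{eq:delta}. Let $K=D^2+2G^2+2\sigma^2$. Then
\begin{align}
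\E\sum_{t=1}^T\big[F(x_t)-F(x^*)\big]&\le\frac K2\sqrt T,\label{eq:obj}\\
\E\sum_{(i,j)\in\mathcal E}\Big[\sum_{t=1}^T\big(h_{ij}(x_{i,t},x_{j,t})-\gamma_{ij}\big)\Big]_+&\le(1+\delta)\sqrt{2MK}\;T^{3/4}.\label{eq:viol}
\end{align}
\end{thm}

\begin{IEEEproof}
Sum \eqref{eq:step} over the first $t\le T$ steps. Since $V_1\le D^2$ and $\epsilon^2=1/T$,
\begin{equation}\label{eq:sum}
\|\lambda_{t+1}\|^2+2\epsilon\sum_{s=1}^t u_s^\top(x_s-x^*)\le\hat K:=D^2+2G^2+\frac2T\sum_{s=1}^T\|u_s\|^2 .
\end{equation}
As $\theta_s$ is independent of $x_s$, Assumption \ref{as:f} gives $\E\hat K\le K$.

By convexity, $u_s^\top(x_s-x^*)\ge f(x_s,\theta_s)-f(x^*,\theta_s)$, and the right side has mean $\E F(x_s)-F(x^*)$. Taking expectations in \eqref{eq:sum} at $t=T$ therefore proves \eqref{eq:obj}.

Next, $-2u_s^\top(x_s-x^*)\le\|u_s\|^2+D^2$, so the second term in \eqref{eq:sum} is at least $-\hat K\sqrt T$. Hence
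\begin{equation}\label{eq:lam}
\|\lambda_t\|^2\le2\hat K\sqrt T\qquad\text{for all }t\le T+1 .
\end{equation}
The projection in \eqref{eq:dual} can only increase entries, so $\epsilon g_t\le\lambda_{t+1}-\lambda_t+(\delta/T)\lambda_t$. Summing,
\begin{equation}\label{eq:queue}
\sum_{t=1}^T g_t\le\sqrt T\Big(\lambda_{T+1}+\frac\delta T\sum_{t=1}^T\lambda_t\Big).
\end{equation}
The right side is nonnegative, so it also bounds the positive part of the left side. By \eqref{eq:lam} and Cauchy--Schwarz, its $M$ entries add up to at most $(1+\delta)(2M\hat K)^{1/2}\,T^{3/4}$. Since $\E[\hat K^{1/2}]\le K^{1/2}$, this proves \eqref{eq:viol}.
\end{IEEEproof}

The exponent $3/4$ thus has a direct meaning: the multipliers are $O(T^{1/4})$, and they record the violation at the scale $\epsilon=T^{-1/2}$. Our constant has a factor $1+\delta$ where the maximization argument gives $\sqrt{1+\delta}$, but \eqref{eq:delta} permits a smaller $\delta$. The guarantee for the averaged iterate \cite[Corollary 1]{KSR} follows at once.

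\begin{corollary}
In the setting of Theorem \ref{thm}, the average $\bar x_T=\frac1T\sum_{t=1}^Tx_t$ satisfies
\[
\E F(\bar x_T)-F(x^*)\le\frac{K}{2\sqrt T},\qquad
\E\sum_{(i,j)\in\mathcal E}\big[g_{ij}(\bar x_T)\big]_+\le\frac{(1+\delta)\sqrt{2MK}}{T^{1/4}} .
\]
\end{corollary}
\begin{IEEEproof}
Divide \eqref{eq:obj} and \eqref{eq:viol} by $T$, and apply Jensen's inequality to $F$ and to each $g_{ij}$.
\end{IEEEproof}

\begin{remark}
The proof gives more than \eqref{eq:viol}. The summation leading to \eqref{eq:queue} can run over any interval of times in $\{1,\dots,T\}$. With $\hat K$ in place of $K$, the violation bound therefore holds on every sample path and for all intervals at once. If the gradients $u_t$ are uniformly bounded, the bound is deterministic.
\end{remark}

\section{Two-Agent Examples}\label{sec:ex}

We test the conclusion of Theorem \ref{thm}, and the conventions in Remark \ref{rem:hyp}, on two agents joined by one edge. Throughout, $\gamma_{12}=0$ and $\epsilon=1/\sqrt T$.

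\subsection{Tightness of the Violation Rate}

Let $\X=[-1,1]$, $f_1=-x_1$, $f_2=x_2$, and $h_{12}=\frac2k\big(\frac{x_1-x_2}{2}\big)^k$ for an even $k\ge4$. Fix $\delta\ge0$. Started at $(1,-1)$, the iterates have the form $(y_t,-y_t)$, with
\[
y_{t+1}=\Proj_{[-1,1]}\big[y_t+\epsilon(1-\lambda_ty_t^{k-1})\big].
\]
The violation is $S=\frac2k\sum_{t\le T} y_t^k\le T/2$. Since $g\ge0$, we have $\lambda_t\le\epsilon S$. Thus $\epsilon\lambda_t\le1/2$, and $y_{t+1}\ge y_t/2>0$ by induction.

Let $m=\min_{t\le T}y_t$, so that $S\ge\frac2kTm^k$. If $m<1$, the value $m$ is first reached by a downward step from some $y_t\le2m$, which requires $1<\lambda_ty_t^{k-1}\le\epsilon S(2m)^{k-1}$. Eliminating $m$ gives $S^{2k-1}\ge c^{k-1}T^{3k/2-1}$ with $c=2^{1-k}/k$. Hence
\[
S\ge c\,T^{\frac34-\frac1{8k-4}},
\]
which is also true if $m=1$. As $k$ is arbitrary, no exponent below $3/4$ is valid in \eqref{eq:viol}.

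\subsection{Effect of the Noise}

Let $h_{12}=0$, $f_2=0$, $\X=[0,1]$, and $f_1=\theta x_1$ with $\E\theta=1$, and start agent 1 at the point $1$. If $\theta$ is uniform on $\{-1,3\}$, then with positive probability that agent never moves and the objective error is $T$. So \eqref{eq:obj} cannot hold on every sample path.

Now let $\theta=4-\xi$, where $\Pr(\xi>s)=s^{-3/2}$ for $s\ge1$. The gradient has a first moment but no second moment. A sample $\xi>4+\sqrt T$ sends the agent to $1$, and no step lowers it by more than $3\epsilon$. Thus $x_{1,t}\ge1/2$ whenever such a sample is among the preceding $\lfloor\sqrt T/6\rfloor$. For $t>\sqrt T$ this event has probability of order $T^{-1/4}$, so the expected error is $\Omega(T^{3/4})$. The phrase ``Lipschitz continuous in expectation'' in \cite{KSR} must therefore be understood in mean square, as it is used there.

\subsection{Impact of the Regularizer}

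Finally, $\delta$ must be chosen in view of $L_h$. Fix $\delta\ge0$ and $T\ge\delta$, and put $b=2\delta+8$ and $r=T^{-1/4}$. Agent 1 holds $(y,z)\in\X=[-1,1]\times[-r,r]$, has loss $-y$, and starts with $y_1=1$. Let $f_2=0$ and $h_{12}=\sqrt b\,(ry+2|z|)$, so that $F(x^*)=0$. With $\mu_t=\sqrt b\,r\lambda_t$ and the subgradient convention $\operatorname{sgn}0=1$, the updates give
\begin{gather*}
y_{t+1}=\Proj_{[-1,1]}[y_t+\epsilon(1-\mu_t)],\qquad
z_{t+1}=\Proj_{[-r,r]}[z_t-2r\mu_t\operatorname{sgn}z_t],\\
\mu_{t+1}\ge(1-\delta/T)\mu_t+(b/T)\big(y_t+2|z_t|/r\big).
\end{gather*}
We claim that $\mu_{t+1}\ge\min(\mu_t,2)+8/T$. Suppose this holds at all earlier times. Then either $\mu_s\le1$ for all $s<t$, so that $y_t=1$, or $\mu_{t-1}>1$, so that $|z_t|=r$. In both cases $y_t+2|z_t|/r\ge1$, and the claim follows from the choice of $b$.

Consequently $\mu_t\ge2$ for $t\ge T/4+1$, after which $y_t$ falls by at least $\epsilon$ per step until it rests at $-1$. The objective error is at least $T/2-O(\sqrt T)$. The instance depends on $T$, but $D$, $G$, $\sigma$, and $L_h$ stay bounded. Without a condition such as \eqref{eq:delta}, there is thus no bound $C\sqrt T$ with $C$ controlled by these constants and $\delta$.

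\section{Conclusion}\label{sec:concl}

We proved the convergence theorem of \cite{KSR} by following the distance from the primal-dual iterate to $(x^*,0)$. One inequality (Lemma \ref{lem}) controls the objective error and the multipliers, and the dual update converts the second bound into a bound on the violation (Theorem \ref{thm}). The argument also covers every time interval, and the exponent $3/4$ that it yields is the best possible for this algorithm.

\section*{Appendix A: Proof of Lemma \ref{lem}}

The point $(x^*,0)$ lies in $\X^N\times\mathbb R^M_+$, so projecting onto this set does not increase the distance to it. Removing the projections in \eqref{eq:primal}--\eqref{eq:dual} and expanding the square gives
\begin{align*}
V_{t+1}\le{}&V_t-2\epsilon\,u_t^\top(x_t-x^*)+2\epsilon\,\lambda_t^\top\big[g_t+J_t(x^*-x_t)\big]\\
&+\epsilon^2\big(\|u_t+J_t^\top\lambda_t\|^2+\|g_t-\delta\epsilon\lambda_t\|^2-2\delta\|\lambda_t\|^2\big).
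\end{align*}
By convexity and feasibility, $g_t+J_t(x^*-x_t)\le g(x^*)\le0$. Since $\lambda_t\ge0$, the third term can be dropped. By $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ and Assumption \ref{as:h}, the second line is at most
\[
2\epsilon^2\big(\|u_t\|^2+G^2\big)+2\epsilon^2\big(L_h^2+\delta^2\epsilon^2-\delta\big)\|\lambda_t\|^2 .
\]
The last term is nonpositive by \eqref{eq:delta}, which leaves \eqref{eq:step}. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{KSR} A. Koppel, B. M. Sadler, and A. Ribeiro, ``Proximity without consensus in online multi-agent optimization,'' arXiv:1606.05578, June 2016.

\bibitem{AHU} K. J. Arrow, L. Hurwicz, and H. Uzawa, \emph{Studies in Linear and Non-Linear Programming}. Stanford University Press, 1958.

\bibitem{MJY} M. Mahdavi, R. Jin, and T. Yang, ``Trading regret for efficiency: Online convex optimization with long term constraints,'' \emph{J. Mach. Learn. Res.}, vol. 13, pp. 2503--2528, 2012.

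\bibitem{JHA} R. Jenatton, J. Huang, and C. Archambeau, ``Adaptive algorithms for online convex optimization with long-term constraints,'' in \emph{Proc. ICML}, 2016, arXiv:1512.07422.

\bibitem{BKR} A. S. Bedi, A. Koppel, and K. Rajawat, ``Asynchronous decentralized stochastic optimization in heterogeneous networks,'' arXiv:1707.05816, 2017.

\bibitem{SCDB} N. Singh, X. Cao, S. Diggavi, and T. Ba\c{s}ar, ``Decentralized multi-task stochastic optimization with compressed communications,'' arXiv:2112.12373, 2021.

\bibitem{NO} A. Nedi\'c and A. Ozdaglar, ``Subgradient methods for saddle-point problems,'' \emph{J. Optim. Theory Appl.}, vol. 142, no. 1, pp. 205--228, 2009.

\bibitem{Neely} M. J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.

\bibitem{YNW} H. Yu, M. J. Neely, and X. Wei, ``Online convex optimization with stochastic constraints,'' in \emph{Proc. NeurIPS}, 2017, arXiv:1708.03741.

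\bibitem{SV} A. Sinha and R. Vaze, ``Optimal algorithms for online convex optimization with adversarial constraints,'' in \emph{Proc. NeurIPS}, 2024, arXiv:2310.18955.

\bibitem{YLL} K. Yu, J. Lee, and D. Lee, ``Constrained online convex optimization without Slater's condition,'' arXiv:2606.31480, 2026.

\bibitem{PR} S. Paternain and A. Ribeiro, ``Online learning of feasible strategies in unknown environments,'' \emph{IEEE Trans. Autom. Control}, vol. 62, no. 6, 2017.

\bibitem{LCWL} X. Liu, Q. Chen, Z. Wang, and R. Liu, ``Structure-dependent regret and constraint violation bounds for online convex optimization with time-varying constraints,'' arXiv:2603.14319, 2026.

\end{thebibliography}
\end{document}
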